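\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of the Tight Bounds for the Smallest Eigenvalue\\ of ReLU NTK Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be the infinite-width ReLU derivative Gram matrix of $n$ unit vectors with projective separation $\Delta_\pm$. Song proved that $\lambda_{\min}(H)=\Omega(\Delta_\pm/\sqrt{\log n})$ in every dimension, and that this rate is attained. We give a simpler proof of both statements. The lower bound comes from summing one quadratic inequality against the arcsine series. The upper bound holds for any large enough packing of a small sphere, by a rank count and a trace inequality, so no linear codes, Fourier analysis or random walks are needed. Neither argument estimates an individual Taylor coefficient: it is enough that the coefficients are nonnegative.
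\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) of Jacot, Gabriel, and Hongler~\cite{jgh18} compares two inputs through the inner product of the parameter gradients that they produce. On a training set it gives a positive semidefinite matrix, whose smallest eigenvalue enters the convergence guarantees for gradient descent on wide networks~\cite{dzps19}.

Take a two-layer ReLU network with Gaussian hidden weights, and train only those weights. For unit inputs $x_1,\ldots,x_n\in\mathbb{R}^d$, the infinite-width NTK Gram matrix is
\begin{equation}
\label{eq:H}
H_{ij}
:=
\E_{w\sim\mathcal{N}(0,I_d)}[
x_i^\top x_j
\mathbf{1}\{w^\top x_i\ge 0\}
\mathbf{1}\{w^\top x_j\ge 0\}
].
\end{equation}
The geometric parameter of interest is the projective separation
\begin{equation}
\label{eq:Delta}
\Delta_\pm
:=
\min_{i\neq j}\min\{\|x_i-x_j\|_2,\|x_i+x_j\|_2\},
\end{equation}
and the problem is to determine how small $\lambda_{\min}(H)$ can be in terms of $n$ and $\Delta_\pm$.

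Oymak and Soltanolkotabi~\cite[Corollary~I.2]{os20} obtained the bound $\lambda_{\min}(H)\ge\Delta_\pm/(100n^2)$. Panigrahi, Shetty, and Goyal~\cite[Theorem~4.2]{psg20} gave a bound of order $(\Delta_\pm/\log n)^{3/2}$ at large finite width. Bounds that depend on the dimension are due to Karhadkar, Murray, and Mont\'ufar~\cite{kmm24} and to Liu, Mao, and Xu~\cite{lmx25}. Song~\cite[Theorem~1.1 and Lemmas~2.1 and~2.2]{son26} settled the dimension-free problem by proving
\[
\lambda_{\min}(H)\ge\frac{\Delta_\pm}{70\sqrt{\log n}}
\]
and giving examples with $n=2^{\Theta(d)}$ that match this up to a constant. Becchetti, Russo, and Skorupinski~\cite{brs26} later extended the lower-bound method to other homogeneous activations.

Most of the work in~\cite{son26} goes into the examples. They come from a random linear code with balanced weights. The matrix is diagonalized by the characters of the code, and its eigenvalues are averaged over the cosets of the dual code that contain no light vector. The resulting Fourier mass is then bounded using a lazy random walk and the decay rate of the Taylor coefficients of the kernel.

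We replace all of these steps by a dimension count. On $n\ge4^D$ points of a sphere in $\mathbb{R}^D$, the terms of degree at most $D$ in the kernel have total rank at most $n/2$. Hence $\lambda_{\min}(H)$ is at most twice the diagonal entry of what remains, and a single value of the kernel bounds that entry. The points need no structure, so a greedy packing suffices, and we get examples for every $n\ge16$.

For the lower bound we keep the use of Hadamard powers and Gershgorin's theorem from~\cite{psg20,son26}. The proofs in~\cite{son26,brs26} choose a cutoff degree, estimate the Taylor coefficients beyond it, and sum the estimates. We instead give one inequality that is valid in every degree and whose sum has a closed form.

The tools have earlier sources. The map that places our points on a small sphere is the one used in~\cite{son26}. Schaback~\cite{sch94} used polynomial approximation to show that interpolation matrices have small eigenvalues, and Murray, Jin, Bowman, and Mont\'ufar~\cite{mjbm23} split the NTK power series into a low-rank head and a tail. Bounding eigenvalues by the trace of a positive remainder is classical; see Reade~\cite{rea83}. Replacing a cutoff in $k$ by a polynomial in $t^k$ is the idea of Karamata's Tauberian argument~\cite{kar30}. Our contribution is to combine these into a short proof of the following theorem. The proof invokes no result from the papers above.

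\begin{theorem}[Song~\cite{son26}; see Lemmas~\ref{lem:lower} and~\ref{lem:upper} for explicit forms]
\label{thm:main}
Any $n\ge2$ unit vectors in $\mathbb{R}^d$ satisfy
$
\lambda_{\min}(H)=\Omega(\Delta_\pm/\sqrt{\log n}).
$
In the other direction, there are families with $n=2^{\Theta(d)}$ and $\Delta_\pm>0$ that satisfy
$
\lambda_{\min}(H)=O(\Delta_\pm/\sqrt{\log n}).
$
All implied constants are universal.
\end{theorem}

\section{Short Proofs of the Eigenvalue Bounds}
\label{sec:proofs}

Throughout, $\log$ is the natural logarithm and $M^{\circ k}$ is the entrywise $k$th power of a matrix $M$. We use two textbook facts~\cite[Theorems~7.5.3 and~6.1.1]{hj12}. First, if $M\succeq0$, then $M^{\circ k}\succeq0$ (Schur). Second, if $M$ is symmetric, then $\lambda_{\min}(M)\ge\min_i(M_{ii}-\sum_{j\neq i}|M_{ij}|)$ (Gershgorin).

Two half-spaces whose normals make an angle $\theta$ meet in a wedge of angle $\pi-\theta$. By rotational invariance of $w$, the matrix in~\eqref{eq:H} is therefore $H_{ij}=\kappa(x_i^\top x_j)$, where
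\begin{equation}
\label{eq:kappa}
\kappa(t)
:=
\frac{t(\pi-\arccos t)}{2\pi}
=
\frac t4+\frac{t\arcsin t}{2\pi}.
\end{equation}
All we need to know about the arcsine series is that
\begin{equation}
\label{eq:arcsin}
\arcsin t=\sum_{k\ge1}a_kt^k
\quad\text{on }[-1,1],
\qquad
a_k\ge0.
\end{equation}

\begin{lemma}[Lower bound for all data]
\label{lem:lower}
For any $n\ge2$ unit vectors,
\[
\lambda_{\min}(H)\ge\frac{\Delta_\pm}{45\sqrt{\log n}}.
\]
\end{lemma}

\begin{proof}
Let $G_{ij}:=x_i^\top x_j$. By~\eqref{eq:Delta}, $\max_{i\neq j}|G_{ij}|=1-\Delta_\pm^2/2$. Put
\[
p:=\log_2n\ge1,
\qquad
t:=1-\frac{\Delta_\pm^2}{2p}\in[0,1].
\]
Bernoulli's inequality gives $|G_{ij}|\le t^p$ for $i\neq j$. We claim that, for every $k\ge1$,
\begin{equation}
\label{eq:quadratic}
\lambda_{\min}(G^{\circ(k+1)})\ge(1-t^k)(1-2t^k).
\end{equation}
If $2t^k\ge1$, the right side is at most zero, and Schur's theorem suffices. If $2t^k<1$, the absolute off-diagonal sum in each row is at most $nt^{pk}=(2t^k)^p\le2t^k$, so Gershgorin's theorem gives the stronger bound $1-2t^k$.

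By~\eqref{eq:kappa} and~\eqref{eq:arcsin}, we have $2\pi H\succeq\sum_{k\ge1}a_kG^{\circ(k+1)}$. Summing~\eqref{eq:quadratic} with weights $a_k$ yields
\[
2\pi\lambda_{\min}(H)
\ge
\sum_{k\ge1}a_k(1-3t^k+2t^{2k})
=
3\arccos t-2\arccos(t^2).
\]
Since $2s\le\sqrt{2(1+s^2)}$ on $[0,1]$,
\[
\arccos(t^2)
=
\int_t^1\frac{2s}{\sqrt{1+s^2}}\,\frac{ds}{\sqrt{1-s^2}}
\le
\sqrt2\arccos t.
\]
Also $\arccos t\ge\sqrt{2(1-t)}=\Delta_\pm/\sqrt p$, because $\cos\theta\ge1-\theta^2/2$. Therefore
\[
\lambda_{\min}(H)
\ge
\frac{3-2\sqrt2}{2\pi}\cdot\frac{\Delta_\pm}{\sqrt{\log_2n}}
\ge
\frac{\Delta_\pm}{45\sqrt{\log n}}.
\qedhere
\]
\end{proof}

\begin{lemma}[Matching examples]
\label{lem:upper}
Let $n\ge16$, $D:=\lfloor\log_4n\rfloor$, and $0<\tau\le1/2$. There are $n$ unit vectors in $\mathbb{R}^{D+1}$ with
\[
\frac{\sqrt\tau}{64}\le\Delta_\pm\le2\sqrt\tau
\qquad\text{and}\qquad
\lambda_{\min}(H)
\le
4\sqrt{\frac\tau D}
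\le
384\frac{\Delta_\pm}{\sqrt{\log n}}.
\]
\end{lemma}

\begin{proof}
\emph{The points.}
Take a maximal subset of the unit ball of $\mathbb{R}^{D-1}$ with pairwise distances at least $1/64$. The balls of radius $1/64$ around its points cover the unit ball. Comparing volumes and using $D\ge2$, we see that it has at least $64^{D-1}\ge4^{D+1}>n$ points. Keep $n$ of them, $v_1,\ldots,v_n$, and form the unit vectors
\[
y_i:=\Bigl(v_i,\sqrt{1-\|v_i\|_2^2}\Bigr)\in\mathbb{R}^D,
\qquad
x_i:=(\sqrt{1-\tau},\sqrt\tau\,y_i)\in\mathbb{R}^{D+1}.
\]
The inner products $x_i^\top x_j=1-\tau+\tau y_i^\top y_j$ are nonnegative. Hence $\Delta_\pm=\sqrt\tau\min_{i\neq j}\|y_i-y_j\|_2$, which lies between $\sqrt\tau/64$ and $2\sqrt\tau$.

\medskip
\noindent\emph{Rank and trace.}
The Taylor coefficients of $\kappa$ are nonnegative and summable. Expanding each power of $1-\tau+\tau s$ therefore gives
\[
\kappa(1-\tau+\tau s)=\sum_{k\ge0}b_ks^k
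\quad\text{on }[-1,1],
\qquad
b_k\ge0.
\]
Write $H=A+B$, where
\[
A_{ij}:=\sum_{k\le D}b_k(y_i^\top y_j)^k,
\qquad
B_{ij}:=\sum_{k>D}b_k(y_i^\top y_j)^k.
\]
Each column of $A$ lists the values at $y_1,\ldots,y_n$ of a polynomial of degree at most $D$ in $D$ variables. Thus $\rank A\le\binom{2D}{D}\le4^D/2\le n/2$. Let $z_1,\ldots,z_m$ be an orthonormal basis of $\ker A$, so that $m\ge n/2$. Since $B\succeq0$ by Schur's theorem,
\begin{equation}
\label{eq:trace}
\lambda_{\min}(H)
\le
\frac1m\sum_{\ell=1}^m z_\ell^\top Hz_\ell
=
\frac1m\sum_{\ell=1}^m z_\ell^\top Bz_\ell
\le
\frac{\tr B}{m}
\le
2\sum_{k>D}b_k.
\end{equation}

\medskip
\noindent\emph{The tail.}
Put $s:=1-1/D$ and $h:=\tau/D$. For $k\ge D$ we have $s^k\le1/e<1/2$, and so
\[
\frac12\sum_{k>D}b_k
\le
\sum_{k\ge0}b_k(1-s^k)
=
\kappa(1)-\kappa(1-h)
=
\frac h2+\frac{(1-h)\arccos(1-h)}{2\pi}
\le
\sqrt h.
\]
The last step uses $h\le\sqrt h$ and $\theta\cos\theta\le\sin\theta\le\sqrt{2h}$ for $\theta=\arccos(1-h)$. With~\eqref{eq:trace}, this proves $\lambda_{\min}(H)\le4\sqrt{\tau/D}$. The remaining inequality follows from $\sqrt\tau\le64\Delta_\pm$ and $\log n\le(D+1)\log4\le9D/4$.
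\end{proof}

The two lemmas prove Theorem~\ref{thm:main}. Appending zero coordinates changes neither $H$ nor $\Delta_\pm$. So, for any fixed $0<R\le2$ and all large $d$, Lemma~\ref{lem:upper} also gives $2^{\lfloor Rd\rfloor}$ points in $\mathbb{R}^{d+1}$ with $\Delta_\pm=\Theta(\sqrt\tau)$ and $\lambda_{\min}(H)=O(\sqrt{\tau/d})$, uniformly in $\tau$. This is the form in which the examples are stated in~\cite[Lemma~2.2]{son26}.

\section{Derivative versus Activation Kernels}
\label{sec:activation}

We close with a by-product that is not needed for Theorem~\ref{thm:main}. Let $\sigma(t):=\max\{t,0\}$, and consider the activation covariance $\Sigma_{ij}:=\E_w[\sigma(w^\top x_i)\sigma(w^\top x_j)]$. Becchetti, Russo, and Skorupinski proved that $\lambda_{\min}(\Sigma)=\Omega(\Delta_\pm^3/\log^{3/2}n)$, and noted that their argument does not establish tightness~\cite[Remark~4.7]{brs26}. The points of Lemma~\ref{lem:upper} show that this rate is tight.

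By the formula of Cho and Saul~\cite{cs09}, $\Sigma_{ij}=\psi(x_i^\top x_j)$, where
\[
\psi(t):=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi},
\qquad
\psi'(t)=\frac14+\frac{\arcsin t}{2\pi}.
\]
Thus $\psi$ has nonnegative summable Taylor coefficients, and so does $g(s):=\psi(1-\tau+\tau s)=\sum_{k\ge0}c_ks^k$. The proof of~\eqref{eq:trace} used nothing else about the kernel, so $\lambda_{\min}(\Sigma)\le2\sum_{k>D}c_k$. This time we bound the tail through the derivative. With $s=1-1/D$ and $h=\tau/D$ as before,
\[
\frac D2\sum_{k>D}c_k
\le
\sum_{k\ge1}kc_k(1-s^{k-1})
=
g'(1)-g'(s)
=
\frac{\tau\arccos(1-h)}{2\pi}
\le
\frac{\tau\sqrt h}{4}.
\]
The last step holds because $\arccos(1-h)=2\arcsin\sqrt{h/2}$ is convex as a function of $\sqrt h\in[0,1]$, with endpoint values $0$ and $\pi/2$. We conclude that
\[
\lambda_{\min}(\Sigma)
\le
\Bigl(\frac\tau D\Bigr)^{3/2}
=
O\Bigl(\frac{\Delta_\pm^3}{\log^{3/2}n}\Bigr).
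\]

\end{document}
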